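\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\Z}{\mathbb Z}
\newcommand{\ltZ}{\ell^2(\Z)}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\|\gamma_m-\gamma_m^{(N)}\|}

\begin{document}

\title{Rates of convergence for dual shift-invariant systems in $\ltZ$
via tail estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let the functions $g_{m,n}(k)=g_m(k-na)$, with finitely many generators
$g_m$, form a frame for $\ltZ$. A theorem of Strohmer says that the
canonical duals can be approximated by finite sections of the frame
operator. It gives rates for generators with compact support, exponential
decay and polynomial decay. We give a short, self-contained proof that
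needs no theorem on the decay of inverse matrices and no Banach algebras.
The error is comparable to the $\ell^2$-tail of the dual, and we estimate
this tail directly from the equation defining the dual. For compact
support we obtain the original rate with a smaller explicit constant.
One part of the theorem needs a correction: if $g_m(k)=O(|k|^{-\alpha})$
with $\alpha>1$, the stated rate $N^{-\alpha}$ can fail. We prove the rate
$N^{1/2-\alpha}$ and show that it is sharp. For compactly supported
generators we also treat the periodic model, with period divisible by $a$.
\end{abstract}

\noindent
Key words: shift-invariant systems, dual frames, finite section method,
filter banks, band matrices.

\section{Introduction}

Given $g_0,\dots,g_{M-1}\in\ltZ$ and a positive integer $a$, the associated
shift-invariant system, or filter bank, consists of the functions
\[
g_{m,n}(k)=g_m(k-na),\qquad k,n\in\Z,\quad m=0,\dots,M-1 .
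\]
To recover a signal from its coefficients in this system one needs a dual
system. The canonical dual is defined by infinitely many linear equations.
A computation keeps only those indexed by an interval $[-N,N]$, and one
wants to know how the resulting error depends on $N$.

Strohmer addressed this question in \cite[Theorem 3.5]{Str99}. His proof
combines the theory of block Toeplitz operators with two theorems on the
entries of an inverse matrix: that of Demko, Moss and Smith \cite{DMS84}
for band matrices, and that of Jaffard \cite{Jaf90} for matrices with
exponential or polynomial decay. The later treatments closest to ours also
pass through the decay of the inverse. In \cite[Theorem 2.1]{Str02},
Jaffard's theorem yields rates for scalar Toeplitz systems, including the
exponent $\frac12-\alpha$ that appears below. That paper also derives
decay of inverses of Laurent operators from Gelfand theory. Gr\"ochenig,
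Rzeszotnik and Strohmer \cite{GRS06} record the elementary proof of
convergence for positive invertible operators, and they obtain rates from
the inverse-closedness of Banach algebras of matrices. See \cite{CS05} for
localized frames, \cite{Sun05} for a simpler proof of Jaffard's theorem,
and \cite{GK09} for its relation to approximation by band matrices.

Our proof estimates no entry of any inverse. It has two steps. First, the
error agrees up to a constant factor with the $\ell^2$-norm of the dual
outside $[-N,N]$. Second, we bound this one sequence of numbers. For compact
support a Chebyshev polynomial does it. For exponential and polynomial
decay, a single recursive inequality and an induction do it. The result is
Theorem~\ref{th:main}. It contains parts (i)--(iii) of Strohmer's theorem
and the sharp form of part (iv), which is false as printed in the January
1999 version of \cite{Str99}.

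Several ingredients are classical. The first step is C\'ea's lemma
\cite{Cea64}. The Chebyshev polynomial is the one from the conjugate
gradient method \cite{Gre97}, and polynomial approximation is also the
basis of \cite{DMS84}. The recursion comes from one step of the frame
algorithm \cite{DS52}, with the operator split into a band and a remainder
as, for example, in \cite{BL10}. Taking an exponential rate close to $1$ is
the device of Combes and Thomas \cite{CT73}, and the iteration over scales
in the polynomial case is familiar from elliptic regularity theory. Our
contribution is to run the recursion on the tails of the dual and to close
it with the upper frame bound of the dual system itself
(Proposition~\ref{pr:tail}). This takes the place of Jaffard's theorem.
Everything needed is proved below.

We assume throughout that $\|g_m\|=1$ and that $\{g_{m,n}\}$ is a frame
with bounds $0<A\le B$. This means that the frame operator
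$Sf=\sum_{m,n}\langle f,g_{m,n}\rangle g_{m,n}$ satisfies $AI\le S\le BI$.
We put $\kappa=B/A$. The operator $S$ commutes with translation by $a$, so
the canonical duals $\gamma_{m,n}=S^{-1}g_{m,n}$ are the translates
$\gamma_m(\cdot-na)$ of $\gamma_m=S^{-1}g_m$. We have $\|\gamma_m\|\le1/A$
and
\begin{equation}\label{bessel}
\sum_{m,n}|\langle f,\gamma_{m,n}\rangle|^2=\langle S^{-1}f,f\rangle
\le A^{-1}\|f\|^2,\qquad f\in\ltZ .
\end{equation}
Norms without a subscript are $\ell^2$-norms or the corresponding operator
norms, and $\delta_j$ is the $j$-th unit vector.

\section{Finite sections and the tails of the duals}

For real $N$, let $P_N$ be multiplication by the indicator function of
$\{k:|k|\le N\}$ and let $Q_N=I-P_N$. Thus $Q_N=I$ for $N<0$. For integers
$N\ge0$ we regard $S_N=P_NSP_N$ as an operator on the range of $P_N$, and we
approximate $\gamma_m$ by
\[
\gamma_m^{(N)}=S_N^{-1}P_Ng_m .
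\]
The finite section method is called \emph{applicable} to $S$ if $S_N$ is
invertible for large $N$ and $S_N^{-1}P_Ny\to S^{-1}y$ for all $y\in\ltZ$.

\begin{lemma}[C\'ea]\label{le:cea}
Every $S_N$ is invertible. If $y\in\ltZ$ and $x=S^{-1}y$, then
\[
\|Q_Nx\|\le\|x-S_N^{-1}P_Ny\|\le\sqrt\kappa\,\|Q_Nx\| .
\]
\end{lemma}

\begin{proof}
On the range of $P_N$ we have
$\langle S_Nf,f\rangle=\langle Sf,f\rangle\ge A\|f\|^2$, so $S_N$ is
invertible. The error $e=x-S_N^{-1}P_Ny$ satisfies $Q_Ne=Q_Nx$, which gives
the lower bound. It also satisfies $P_NSe=0$, so
\[
\|S^{1/2}e\|^2=\langle Se,Q_Nx\rangle\le\|S^{1/2}e\|\,\sqrt B\,\|Q_Nx\| .
\]
Now use $\sqrt A\,\|e\|\le\|S^{1/2}e\|$.
\end{proof}

From now on we fix one generator $g=g_m$, write $\gamma=\gamma_m$, and study
\[
t(N)=\|Q_N\gamma\|\le 1/A .
\]

\section{Rates of convergence for the finite sections}

A matrix $T$ is \emph{$r$-banded} if $T_{k,l}=0$ for $|k-l|>r$. In that case
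$Q_NT=Q_NTQ_{N-r}$, and hence
\begin{equation}\label{band}
\|Q_NT\gamma\|\le\|T\|\,t(N-r).
\end{equation}
The entries $S_{k,l}=\sum_{m,n}g_m(k-na)\overline{g_m(l-na)}$ of the frame
operator satisfy
\begin{equation}\label{w}
|S_{k,l}|\le w(k-l),\qquad\text{where}\quad
w(d)=\sum_{m}\sum_{j\in\Z}|g_m(j+d)\,g_m(j)| .
\end{equation}

We prepare the theorem with two propositions. The first concerns compactly
supported generators.

\begin{proposition}\label{pr:cheb}
Let $s\ge1$ and suppose that all $g_m$ vanish outside $[-s,s]$. Let $A<B$
and put
\[
q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \lambda=q^{1/(2s)} .
\]
For each $N\ge0$ there is a polynomial $p$ such that $p(S)g$ is supported
in $[-N,N]$ and $|1-xp(x)|\le2\lambda^{N-s}$ for $A\le x\le B$.
\end{proposition}

\begin{proof}
Let $\nu=\lfloor (N+s)/(2s)\rfloor$, let $T_\nu$ be the Chebyshev
polynomial of degree $\nu$, and define $p$ by
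\[
1-xp(x)=T_\nu\Big(\frac{B+A-2x}{B-A}\Big)\Big/\,
T_\nu\Big(\frac{B+A}{B-A}\Big).
\]
On $[A,B]$ the numerator has modulus at most $1$. Since
$\frac{B+A}{B-A}=\frac12(q+q^{-1})$, the denominator equals
$\frac12(q^\nu+q^{-\nu})$. So the quotient has modulus at most
$2q^\nu\le2\lambda^{N-s}$. By \eqref{w} the matrix $S$ is $2s$-banded. As
$\deg p<\nu$, the vector $p(S)g$ is supported in
$|k|\le s+2s(\nu-1)\le N$.
\end{proof}

For generators of unbounded support we separate the far diagonals of $S$.
Suppose that all $g_m$ lie in $\ell^1$, so that $w\in\ell^1$. For real
$r\ge0$ let $E_r$ be the matrix with entries $S_{k,l}$ for $|k-l|>r$ and
$0$ elsewhere. Put $\eps_r=\sum_{|d|>r}w(d)$, which tends to $0$ as
$r\to\infty$.

\begin{proposition}\label{pr:tail}
If all $g_m$ lie in $\ell^1$, then for real $N,r\ge0$
\begin{equation}\label{rec}
B\,t(N)\le(B-A+\eps_r)\,t(N-r)+\|Q_Ng\|+\|Q_NE_r\gamma\| .
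\end{equation}
The last term satisfies both
\begin{align}
\|Q_NE_r\gamma\|&\le\sum_{|d|>r}w(d)\,t(N-|d|),\label{far1}\\
\|Q_NE_r\gamma\|&\le\sqrt{a/A}\;\|Q_rw\| .\label{far2}
\end{align}
\end{proposition}

\begin{proof}
The $d$-th diagonal of $S$ is a $|d|$-banded operator of norm at most
$w(d)$. Summing over $|d|>r$ gives $\|E_r\|\le\eps_r$ and, by \eqref{band},
also \eqref{far1}. The equation $S\gamma=g$ can be written as
\[
B\gamma=(BI-S+E_r)\gamma+g-E_r\gamma .
\]
The operator in parentheses is $r$-banded and has norm at most
$B-A+\eps_r$. Applying $Q_N$ and \eqref{band} gives \eqref{rec}.

Like $S$, the operator $E_r$ is self-adjoint and commutes with translation
by $a$. Therefore
$(E_r\gamma)(j-na)=\langle\gamma_{m,n},E_r\delta_j\rangle$, and
\eqref{bessel} and \eqref{w} give
\[
\|E_r\gamma\|^2
=\sum_{j=0}^{a-1}\sum_{n\in\Z}|\langle\gamma_{m,n},E_r\delta_j\rangle|^2
\le\frac1A\sum_{j=0}^{a-1}\|E_r\delta_j\|^2\le\frac aA\,\|Q_rw\|^2 .
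\qedhere
\]
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:main}
Let $\{g_{m,n}\}$ be a shift-invariant frame for $\ltZ$ with $\|g_m\|=1$,
frame bounds $A,B$ and $\kappa=B/A$. In what follows, each hypothesis is
imposed on all generators, $N\ge0$ is an integer, and $K$ does not depend
on $N$.
\begin{itemize}
\item[(i)] The finite section method is applicable to $S$. In particular
$\gamma_m^{(N)}\to\gamma_m$.
\item[(ii)] Let $g_m(k)=0$ for $|k|>s$, where $s\ge1$. If $A<B$, then with
$\lambda$ as in Proposition~\ref{pr:cheb},
\[
\err\le\frac{2\sqrt\kappa}{A}\,\lambda^{N-s}.
\]
If $A=B$, the error is zero for $N\ge s$.
\item[(iii)] If $|g_m(k)|\le c\mu^{|k|}$ with $0<\mu<1$, then there are
$\theta\in(\mu,1)$ and $K$ such that
\[
\err\le\sqrt\kappa\,K\theta^N .
\]
\item[(iv)] If $g_m\in\ell^1$ and $\|Q_Ng_m\|=O(N^{-\beta})$ with
$\beta>0$, then there is $K$ such that
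\[
\err\le\sqrt\kappa\,K(1+N)^{-\beta}.
\]
In particular, if $|g_m(k)|\le c(1+|k|)^{-\alpha}$ with $\alpha>1$, this
holds with $\beta=\alpha-\frac12$.
\end{itemize}
\end{theorem}

\begin{proof}
Part (i) follows from Lemma~\ref{le:cea}, because $Q_Nx\to0$ for every
$x\in\ltZ$. By the same lemma, in the other parts it is enough to bound
$t(N)$.

\medskip\noindent
(ii) If $A=B$, then $\gamma=g/A$ and $t(N)=0$ for $N\ge s$. Otherwise take
$p$ from Proposition~\ref{pr:cheb}. Since $Q_Np(S)g=0$,
\begin{equation}\label{poly}
t(N)\le\|\gamma-p(S)g\|=\|(I-Sp(S))\gamma\|\le 2\lambda^{N-s}/A .
\end{equation}

\noindent
(iii) We have $\|Q_Ng\|\le c'\mu^N$ for some $c'$. For $\mu<\theta\le1$,
the inequality $|d|\le|j+d|+|j|$ gives
\[
\sum_dw(d)\,\theta^{-|d|}\le
\sum_m\Big(\sum_j|g_m(j)|\,\theta^{-|j|}\Big)^2<\infty .
\]
Fix an integer $r\ge1$ with $2\eps_r<A$. As $\theta\uparrow1$, the number
\[
b=(B-A+\eps_r)\,\theta^{-r}+\sum_{|d|>r}w(d)\,\theta^{-|d|}
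\]
tends to $B-A+2\eps_r<B$. Fix $\theta\in(\mu,1)$ with $b<B$ and put
$K=\max\{1/A,\;c'/(B-b)\}$. The bound $t(N)\le K\theta^N$ holds for all
integers $N\le0$. If $N\ge1$ and it holds for all smaller integers, then
\eqref{rec} and \eqref{far1} give
\[
B\,t(N)\le(bK+c')\,\theta^N\le BK\theta^N .
\]
So it holds for all integers $N$.

\medskip\noindent
(iv) If $|d|>r$, then $|j|>r/2$ or $|j+d|>r/2$ in each term of \eqref{w}.
Young's inequality $\|f*h\|\le\|f\|_1\|h\|$ therefore gives
\[
\|Q_rw\|\le2\sum_m\|g_m\|_1\,\|Q_{r/2}\,g_m\|=O(r^{-\beta}).
\]
Put $\rho=1-A/(2B)$ and choose $\eta\in(0,1)$ with $\rho\eta^{-\beta}<1$.
We use \eqref{rec} and \eqref{far2} with $r=(1-\eta)N$. For large $N$ we
have $\eps_r\le A/2$, so there are $N_0,c'>0$ with
\[
t(N)\le\rho\,t(\eta N)+c'N^{-\beta}\qquad\text{for all real }N\ge N_0 .
\]
For $u(N)=N^\beta t(N)$ this reads
$u(N)\le\rho\eta^{-\beta}u(\eta N)+c'$. Iterating until the argument drops
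below $N_0$, we obtain
\[
u(N)\le\frac{N_0^\beta}{A}+\frac{c'}{1-\rho\eta^{-\beta}}
\qquad\text{for all }N>0 .
\]
Together with $t(N)\le1/A$, this gives $t(N)\le K(1+N)^{-\beta}$. The last
assertion follows from $\sum_{|k|>N}(1+|k|)^{-2\alpha}=O(N^{1-2\alpha})$.
\end{proof}

\noindent{\bf Remarks.}
\begin{itemize}
\item[(1)] Parts (i)--(iii) contain the corresponding parts of
\cite[Theorem 3.5]{Str99}. In (ii) the bound given there, for $N>2s$, is
\[
\sqrt2\,C\lambda^{N-3s}(1-\lambda)^{-3},\qquad
C=A^{-1}\max\{2\kappa,(1+\sqrt\kappa)^2\}.
\]
It is larger than ours, because $C\ge4\sqrt\kappa/A$. In (iii) the
hypothesis there has $\mu=\lambda_0^{\alpha_1}$ for some
$\lambda_0\in(0,1)$. Our $\theta$ is then $\lambda_0^{\alpha_2}$ with
$0<\alpha_2<\alpha_1$, as required, and $\sqrt\kappa\le\kappa$.

\item[(2)] Part (iv) of \cite[Theorem 3.5]{Str99} asserts the rate
$(1+N)^{-\alpha}$ whenever $|g_m(k)|\le c(1+|k|)^{-\alpha}$ with
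$\alpha>1$. This fails for every $\alpha>1$, and our exponent
$\alpha-\frac12$ cannot be increased. To see this, take $a=M=1$. Let
$h(k)=c_0(1+|k|)^{-\alpha}$, with $c_0>0$ chosen so that
$\|h\|_1=\frac12$. Let $g=\tau(\delta_0-h)$, with $\tau>0$ chosen so that
$\|g\|=1$. Convolution with $g$ is a self-adjoint operator $G$ with
$\frac\tau2I\le G\le\frac{3\tau}2I$, and $S=G^2$. So the translates of $g$
form a frame, and
\[
\gamma=G^{-1}\delta_0=\tau^{-1}(\delta_0+h+h*h+\cdots)\ge\tau^{-1}h
\]
pointwise. By Lemma~\ref{le:cea}, for some $c_1>0$,
\[
\|\gamma-\gamma^{(N)}\|\ge\tau^{-1}\|Q_Nh\|\ge c_1(1+N)^{1/2-\alpha}.
\]
By Theorem~\ref{th:main}(iv), the rate $(1+N)^{-\alpha}$ does hold if the
decay hypothesis is placed on the tails $\|Q_Ng_m\|$ instead of the entries.

\item[(3)] The estimate \eqref{far2} uses shift-invariance in an essential
way. We do not recover Jaffard's entrywise bounds, nor the results of
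\cite{GRS06} for general matrices and weighted $\ell^p$-spaces.
\end{itemize}

\section{Rate of convergence for the periodic model}

Proposition~\ref{pr:cheb} also handles the periodic model. Suppose that all
$g_m$ vanish outside $[-s,s]$, where $s\ge1$. Let $N\ge s$, and let the
period $L\ge2N+1$ be a multiple of $a$. Choose a set $J$ of $L$ consecutive
integers containing $-N,\dots,N$. We identify $L$-periodic sequences with
their restrictions to $J$, and thus with elements of
$\ell^2(J)\subset\ltZ$. For finitely supported $f$ let
$\Pi f=\sum_{j\in\Z}f(\cdot+jL)$. Let $\widetilde S$ be the frame operator
on $\ell^2(J)$ of the functions $\Pi g_{m,n}$ with $0\le m<M$ and
$0\le n<L/a$. For Gabor frames, the preservation of frame bounds under
periodization is due to Janssen \cite{Jan97}.

\begin{theorem}\label{th:per}
Under these assumptions $AI\le\widetilde S\le BI$. If $A<B$, the periodic
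duals $\widetilde\gamma_m=\widetilde S^{-1}\Pi g_m$ satisfy
\[
\|\gamma_m-\widetilde\gamma_m\|\le\frac4A\,\lambda^{N-s},
\]
with $\lambda$ as in Proposition~\ref{pr:cheb}. If $A=B$, then
$\widetilde\gamma_m=\gamma_m$.
\end{theorem}

\begin{proof}
Let $f$ be $L$-periodic and let $f_R\in\ltZ$ be its restriction to $R$
consecutive periods. Only boundedly many $g_{m,n}$ straddle the two ends of
this interval, so
\[
\|f_R\|^2=R\|f\|^2,\qquad
\langle Sf_R,f_R\rangle=R\langle\widetilde Sf,f\rangle+O(1).
\]
Dividing by $R$ and letting $R\to\infty$ gives $AI\le\widetilde S\le BI$.
This also settles the case $A=B$, in which both duals equal $g_m/A$.

For finitely supported $f$ we have
$\sum_{j\in\Z}\langle f,g_{m,n+jL/a}\rangle
=\langle\Pi f,\Pi g_{m,n}\rangle$. Grouping the indices $n$ modulo $L/a$
thus gives $\Pi Sf=\widetilde S\Pi f$. Take $p$ from
Proposition~\ref{pr:cheb}. Then $p(\widetilde S)\Pi g=\Pi p(S)g$, and this
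vector is identified with $p(S)g$, which is supported in $J$. Since
$\|\Pi g\|=1$, the estimate \eqref{poly} holds for $\widetilde S$ as well
as for $S$. So $\gamma_m$ and $\widetilde\gamma_m$ both lie within
$2\lambda^{N-s}/A$ of $p(S)g$.
\end{proof}

For $L=2N+1$ this gives the estimate of \cite[Theorem 5.1]{Str99} with a
smaller constant. The condition that $a$ divides $L$ is implicit there, in
the use of block circulant matrices.

\end{document}
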